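# Non-dominating adaptation under disturbances of unknown size: attainable gains and the least motion of the estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study certainty-equivalence control of plants with a measured state and a goal function of relative degree one whose boundedness implies that of the state. A constant parameter from a known $d$-dimensional box enters through an arbitrary $C^1$ nonlinearity, and a matched disturbance has an unknown bound $\Delta$. Let $k$ be the feedback gain and $G$ a nondecreasing function. We prove that the asymptotic error $G(\Delta)/k$ can be guaranteed for all such plants, with a convergent estimate, if and only if every $D>0$ admits a $\Delta<D$ with $G(\Delta)\ge D$. Thus $(1+\varepsilon)\Delta/k$ is attainable, and $\Delta/k$ is not. If the parameter gradient is uniformly Hölder of order $r-1\in(0,1]$, the error $(\Delta+\varepsilon)/k$ is attained by an estimate that travels a distance $O\big((1+\Delta/\varepsilon)\,\varepsilon^{-(d-1)/r}\big)$. For an explicit plant, small $\varepsilon$ and $\Delta$ above a fixed threshold, no causal algorithm improves this order.

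**Keywords:** nonlinear parametrization, non-dominating adaptation, unknown disturbance bound, finite form algorithms, lower bounds

## 1. Introduction

Nonlinearly parameterized uncertainty is usually handled by dominating it with additional feedback. This costs control energy and wears the actuators. Tyukin and van Leeuwen (2004) showed that one may instead keep the certainty-equivalence controller, with an arbitrarily small gain $k$, and let the estimate search along a curve. Their main theorem gives the asymptotic error $\Delta/k+\varepsilon$. It requires a bounded nonlinearity, a disturbance with bounded derivative, and knowledge of the disturbance bound $\Delta$. The parameter must be scalar, or else be approximated by a fixed smooth curve whose error is added to $\Delta$.

Later work relaxes these requirements in different ways.

- Search along dense trajectories was developed for observers by Tyukin, Steur, Nijmeijer and van Leeuwen (2008, 2013).
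- Gradient-type schemes use monotonicity (Tyukin, Prokhorov and van Leeuwen, 2005; Boffi and Slotine, 2020) or convexity (Fradkov, 2025). Li (2026) treats general parametrizations under stochastic noise.
- Unknown disturbance bounds are allowed by Sokolov (2018, 2023) for linear discrete-time plants, by Angeli and Mosca (2002) for finitely many controllers, and by Karafyllis and Krstic (2024), who use nonlinear damping.
- Ho, Le, Doyle and Yue (2021) allow compact nonlinear parametrizations in discrete time. They bound the motion of the estimate through convex body chasing when the sets of consistent models are convex. For general sets they obtain a weaker property and packing-number bounds on the number of mistakes.

To our knowledge these works leave two questions open. Which disturbance gains can a convergent non-dominating algorithm guarantee when $\Delta$ is unknown? How far must its estimate travel? We answer the first by a necessary and sufficient condition, and remove the restrictions of the 2004 theorem listed above. For uniformly Hölder gradients we answer the second up to a factor depending on $d$, with a lower bound valid for small tolerances and sufficiently large $\Delta$.

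Several ingredients are borrowed. Search by a scalar variable goes back to Mårtensson (1985) and Pomet (1992). Trapping a proportional-integral variable at a root is due to Ortega, Astolfi and Barabanov (2002). Peano curves are a standard tool of global optimization (Strongin and Sergeyev, 2000). Raising a disturbance estimate only after the data refute it is the principle of Sokolov's work. The Steiner point rule is that of Bubeck, Klartag, Lee, Li and Sellke (2020), and Ho et al. (2021) introduced it into control.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum, and $a^+=\max\{a,0\}$. The length of the path of $\hat\theta$ over $[0,\infty)$ is $\operatorname{Var}\hat\theta$.

Section 2 states the problem, Section 3 gives the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Problem Formulation and Preliminaries

Consider the plant
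$$\dot{\mathbf x}=\mathbf f(\mathbf x,\theta)+\mathbf g(\mathbf x)u,\qquad \mathbf x\in\mathbb R^n,\quad \theta\in\Omega=[0,1]^d, \tag{1}$$
with $\mathbf f,\mathbf g\in C^1$. Any box reduces to $\Omega$ by rescaling. The goal manifold is $\psi(\mathbf x)=0$, where $\psi\in C^2$. We keep two standing hypotheses of Tyukin and van Leeuwen (2004):

- $|L_{\mathbf g}\psi|$ is bounded away from zero;
- along a solution on $[0,T)$, $T\le\infty$, boundedness of $\psi$ implies boundedness of $\mathbf x$.

Put $f=L_{\mathbf f}\psi$. Let $\varphi\in C^1$ satisfy $\varphi(\psi)\psi\ge k\psi^2$ with $k>0$. The input is
$$u=(L_{\mathbf g}\psi)^{-1}\big(-f(\mathbf x,\hat\theta)-\varphi(\psi)+\upsilon(t)\big), \tag{2}$$
where $\upsilon$ is an unknown measurable disturbance with $\Delta=\|\upsilon\|_\infty<\infty$. This gives the error model
$$\dot\psi=e+\upsilon-\varphi(\psi),\qquad e=f(\mathbf x,\theta)-f(\mathbf x,\hat\theta). \tag{3}$$
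Only $\hat\theta$ is at our disposal, so no damping can be added. Even with $\hat\theta=\theta$, the choice $\varphi(\psi)=k\psi$, $\upsilon\equiv\Delta$ gives $\psi\to\Delta/k$. This is the benchmark.

An *algorithm* is any causal rule that forms $\hat\theta(t)\in\Omega$ from the measurements of $\mathbf x$ on $[0,t]$. It has no access to $\theta$ or $\upsilon$, but its memory may be unlimited. Solutions are understood in the Carathéodory sense and need not be unique. A trajectory on $[0,\infty)$ is a solution if its restrictions to all intervals $[0,T]$ are solutions.

**Definition 1.** Let $G:\mathbb R_+\to\mathbb R_+$ be nondecreasing. An algorithm *attains the gain* $G$ if the following holds for all $\theta$, $\mathbf x(0)$ and $\upsilon$. Every solution on an interval $[0,T]$, $T\ge0$, extends to $[0,\infty)$. Along every solution on $[0,\infty)$, the estimate $\hat\theta(t)$ converges and
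$$\limsup_{t\to\infty}|\psi(\mathbf x(t))|\le G(\Delta)/k .$$

Convergence of $\hat\theta$ is essential in this definition. It excludes algorithms that imitate a dominating relay by switching the estimate forever.

## 3. Main Results

The condition that decides attainability is
$$\text{for every } D>0 \text{ there is } \delta\in[0,D) \text{ such that } G(\delta)\ge D. \tag{4}$$
For nondecreasing $G$ it implies $G(\delta)\ge\delta$ for all $\delta$. It holds if $G$ is continuous and $G(\delta)>\delta$ for $\delta>0$. It fails for $G(\delta)=\delta$.

Fix any $\eta>0$ and a continuous $1$-periodic surjection $\lambda:\mathbb R_+\to\Omega$. For $d=1$ one can take $\lambda(s)=\sin^2\pi s$, and for $d\ge2$ a closed Peano curve. Consider the algorithm in finite form
$$
\begin{aligned}
&\hat\theta=\lambda\Big(\frac{s}{\eta-s}\Big),\qquad s=\sigma+w,\qquad w=(|z|-\mu)^+,\qquad z=\psi-\xi,\\
&\dot\xi=-\varphi(\psi)+(D+2\mu+w)\frac{z}{\max\{|z|,\mu\}},\qquad \xi(0)=\psi(\mathbf x(0)),\\
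&\dot\sigma=w,\quad\sigma(0)=0,\qquad\qquad \dot\mu=-\mu,\quad \mu(0)=\eta .
\end{aligned}\tag{5}
$$
Let $s_j=\eta j/(j+1)$, and let $T_j$ be the first time at which $s=s_j$. Thus $T_0=0$, and $T_j$ marks the end of the $j$-th lap of the curve. The level $D$ equals $D_j$ from time $T_j$ until $T_{j+1}$, where
$$D_0=G(0),\qquad D_j=G\big(D_{j-1}+\mu(T_j)\big). \tag{6}$$
The algorithm has three integrators for every $d$, and it uses neither $f$ nor $\Delta$.

**Theorem 1.** *Let $G$ be nondecreasing and satisfy (4). For every plant of Section 2, every $\theta$, $\mathbf x(0)$ and $\upsilon$, each maximal solution of (1), (2), (5), (6) is defined on $[0,\infty)$. The states of the algorithm are bounded, $D$ changes finitely often, and:*

*1) $\mathbf x$ and $u$ are bounded, and for all $t\ge0$*
$$|\psi(\mathbf x(t))|\le e^{-kt}|\psi(\mathbf x(0))|+G(\Delta)/k+8\eta ;$$

*2) $\hat\theta(t)$ converges to some $\hat\theta_\infty$, and $\limsup_{t\to\infty}|\psi(\mathbf x(t))|\le G(\Delta)/k$;*

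*3) $\limsup_{t\to\infty}|f(\mathbf x(t),\theta)-f(\mathbf x(t),\hat\theta_\infty)|\le\Delta+G(\Delta)$.*

Take $G(\delta)=(1+\varepsilon)\delta$. Then a single algorithm comes within the factor $1+\varepsilon$ of the benchmark for every disturbance, and gives $\psi\to0$, $e\to0$ when $\upsilon=0$.

If a bound $\Delta_0\ge\Delta$ is known, take $G(\delta)=\Delta_0$ for $\delta\le\Delta_0$ and $G(\delta)=2\delta$ otherwise. This gives the error $\Delta_0/k$, which is the bound of the 2004 theorem without its $\varepsilon$. Neither $f$ nor $\dot\upsilon$ has to be bounded.

Statement 3 yields identification. Let $\mathcal U$ be a neighborhood of $\theta$, and suppose that
$$\limsup_{t\to\infty}|f(\mathbf x(t),\theta)-f(\mathbf x(t),\theta')|>\Delta+G(\Delta)\qquad\text{for all }\theta'\in\Omega\setminus\mathcal U.$$
Then $\hat\theta_\infty\in\mathcal U$. The exciting instants may be arbitrarily sparse. With a known bound the threshold is $2\Delta_0$. The threshold printed in the 2004 paper contains the disturbance bound only once, but its proof drops $\upsilon$ from one estimate. For example, if $f=\theta$ and $\upsilon\equiv\Delta$, then $\hat\theta=\theta+2\Delta$ lies in the dead zone of that algorithm.

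To show that (4) is necessary we use one family of plants. Let $a>0$, $r\in(1,2]$, and let $\omega_1,\dots,\omega_d$ be rationally independent. Consider
$$
\begin{aligned}
&\dot x_1=a\|\theta-\mathbf c\|^r+u,\qquad c_i=\sin^2(\pi\alpha_i/2),\qquad \psi=x_1,\quad\varphi(\psi)=k\psi,\\
&\dot\alpha_i=\omega_i\rho\beta_i,\qquad\dot\beta_i=-\omega_i\rho\alpha_i,\qquad\dot\rho=-\rho^3,\qquad i=1,\dots,d .
\end{aligned}\tag{7}
$$
This plant satisfies the hypotheses of Section 2. Its nonlinearity is bounded: $0\le f\le B:=a\,d^{r/2}$.

**Theorem 2.** *Let $d\ge1$, and let a nondecreasing $G$ violate (4). Then there is $a>0$ such that no algorithm attains $G$ for plant (7) with $r=2$. Consequently, $G$ is attainable for all plants of Section 2 if and only if (4) holds.*

For $d\ge2$ the search curve in (5) has infinite length. We next ask how little motion suffices when a tolerance $\varepsilon>0$ is allowed. Fix a nominal level $\Delta_0\ge0$ and put
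$$G_\varepsilon(\delta)=\max\{\delta,\Delta_0\}+\varepsilon .$$
The choice $\Delta_0=\Delta$ describes a known bound, and $\Delta_0=0$ describes the absence of any prior information.

**Assumption 1.** There are $r\in[1,2]$ and $H>0$ such that, for all $\mathbf x$ and all $\theta,\theta'\in\Omega$,
$$|f(\mathbf x,\theta')-f(\mathbf x,\theta)-\langle\nabla_\theta f(\mathbf x,\theta),\theta'-\theta\rangle|\le H\|\theta'-\theta\|^r .$$

This holds if $\nabla_\theta f$ is Hölder of order $r-1$ in $\theta$, uniformly in $\mathbf x$. Plant (7) satisfies it with $H=2a$.

Let $m=\lceil\sqrt d\,(4H/\varepsilon)^{1/r}\rceil$. Divide $\Omega$ into $m^d$ closed cubic cells, ordered so that consecutive cells share a face. Their diameter $h=\sqrt d/m$ satisfies $Hh^r\le\varepsilon/4$.

For a nonempty compact convex set $K$ with support function $S_K$, the Steiner point is
$$\operatorname{st}(K)=d\int_{\|\mathbf n\|=1}S_K(\mathbf n)\,\mathbf n\,d\mathbf n,$$
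where $d\mathbf n$ is the uniform probability measure on the sphere. It belongs to $K$ (Schneider, 2014).

The second algorithm stores a level $D$, a current cell, and a polytope $K$ in that cell. Initially $D=\Delta_0+\varepsilon$, $K$ is the first cell, and $\hat\theta=\operatorname{st}(K)$. The algorithm performs tests numbered $\ell=1,2,\dots$. Let $i$ be the number of earlier failed tests, and put $\kappa=\eta2^{-i}/\ell$.

- **Test.** From the starting time $t'$, hold $\hat\theta$ fixed and compute
$$I(t)=\psi(\mathbf x(t))-\psi(\mathbf x(t'))+\int_{t'}^t\varphi(\psi)\,d\tau=\int_{t'}^t(e+\upsilon)\,d\tau .$$
Stop at the first time $t''$ at which $|I|=\kappa$ or $t''-t'=\kappa/D$. If $|I(t'')|<\kappa$, begin the next test. Otherwise the test *fails*, and a cut and a transfer precede the next test.

- **Cut.** Put
$$\mathbf b=\frac{\operatorname{sgn}I(t'')}{t''-t'}\int_{t'}^{t''}\nabla_\theta f(\mathbf x,\hat\theta)\,d\tau,$$
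and intersect $K$ with the half-space $\{\theta':\langle\mathbf b,\theta'-\hat\theta\rangle\ge\varepsilon/4\}$. If the result is empty, let $K$ be the next cell. If no cell remains, a *pass* is complete: add $\varepsilon/2$ to $D$ and let $K$ be the first cell.

- **Transfer.** Move the estimate by $\hat\theta=(1-\nu)\hat\theta(t'')+\nu\operatorname{st}(K)$. Here $\nu$ runs from $0$ to $1$ according to
$$\dot\nu=\frac{2^i}{\eta}\big(1+M(\mathbf x)\big),\qquad M(\mathbf x)=\max_{\theta',\theta''\in\Omega}|f(\mathbf x,\theta')-f(\mathbf x,\theta'')| .$$

**Theorem 3.** *Let a plant of Section 2 satisfy Assumption 1. Under the second algorithm every maximal solution is defined on $[0,\infty)$, and statements 1)–3) of Theorem 1 hold with $G=G_\varepsilon$. The estimate is Lipschitz in time, is constant after a finite time, and satisfies*
$$\operatorname{Var}\hat\theta\le(d+3)\sqrt d\;m^{d-1}\Big(1+\frac{2(\Delta-\Delta_0)^+}{\varepsilon}\Big). \tag{8}$$

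**Theorem 4.** *Consider plant (7). Let $0<\varepsilon\le a8^{-r}/2$ and $\bar\Delta\ge\Delta_1:=\max\{\Delta_0,B\}$. Suppose an algorithm attains a gain $G$ with $G\le G_\varepsilon$ on $[0,\bar\Delta]$. Then there are $\theta$, a disturbance with $\|\upsilon\|_\infty\le\bar\Delta$, and a solution for which*
$$\operatorname{Var}\hat\theta\ge\frac{8^{1-d}}2\Big(\frac a{2\varepsilon}\Big)^{(d-1)/r}\Big(1+\Big\lfloor\frac{\bar\Delta-\Delta_1}{2\varepsilon}\Big\rfloor\Big). \tag{9}$$

If $\bar\Delta\ge\max\{\Delta_0,2B\}$, then $\bar\Delta-\Delta_1\ge(\bar\Delta-\Delta_0)/2$. In this range (8) and (9) agree up to a factor depending only on $d$. The least worst-case motion for plant (7) is therefore of order
$$\Big(1+\frac{\bar\Delta-\Delta_0}{\varepsilon}\Big)\Big(\frac a\varepsilon\Big)^{(d-1)/r}.$$
The first factor is the cost of not knowing the disturbance bound. The second is the cost of the nonlinear parametrization.

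For $r=2$ the nonlinearity in (7) is a polynomial in $\theta$, so further smoothness does not lower the exponent. If $d\ge2$ and $G(\bar\Delta)=\bar\Delta$ for some $\bar\Delta\ge B$, then (9) applies with $\Delta_0=\bar\Delta$ and every small $\varepsilon$. Hence no algorithm that meets the benchmark exactly at such a level has uniformly bounded motion.

We can also compare with the fixed curve of Tyukin and van Leeuwen (2004). For (7) with $r=2$, the difference $f(\mathbf x,\theta)-f(\mathbf x,\theta')$ is affine in $\mathbf c\in\Omega$, with gradient $2a(\theta'-\theta)$. It is bounded by $\varepsilon$ only if $\|\theta-\theta'\|\le\varepsilon/a$. A curve satisfying their approximation assumption with tolerance $\varepsilon$ is thus $(\varepsilon/a)$-dense, and has length at least of order $(a/\varepsilon)^{d-1}$. With a known disturbance bound, Theorem 3 needs only the square root of this order.

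## 4. Conclusion

For the plants considered, non-dominating adaptation needs no bound on the nonlinearity, on the disturbance or on its derivative, and no restriction on the number of parameters. The gains it can guarantee with a convergent estimate are exactly those satisfying (4). Under Assumption 1, the motion needed for a given tolerance is bounded by (8), and this order is optimal in the range stated after Theorem 4.

The results assume exact state measurements and a constant parameter, and the lower bounds use discontinuous disturbances. We do not bound the speed of the estimate. The internal gain $(D+2\mu)/\mu$ of the observer in (5) may grow without bound, although all its signals stay bounded. The second algorithm stores a finite but variable number of cuts. Measurement noise and limits on the adaptation speed remain to be studied.

## References

Angeli, D. and E. Mosca (2002). Adaptive switching supervisory control of nonlinear systems with no prior knowledge of noise bounds. *Proc. IEEE CDC*, 1187–1192.

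Boffi, N. M. and J.-J. E. Slotine (2020). Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction. arXiv:1912.13154.

Bubeck, S., B. Klartag, Y. T. Lee, Y. Li and M. Sellke (2020). Chasing nested convex bodies nearly optimally. *Proc. SODA*.

Fradkov, A. (2025). Estimated optimality and robustness of nonlinear adaptive control systems under bounded disturbances. arXiv:2503.20378.

Ho, D., H. M. Le, J. C. Doyle and Y. Yue (2021). Online robust control of nonlinear systems with large uncertainty. arXiv:2103.11055.

Karafyllis, I. and M. Krstic (2024). Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties. *Systems Control Lett.* 185, 105746.

Li, H. (2026). Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.* 6, 87–91.

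Ortega, R., A. Astolfi and N. E. Barabanov (2002). Nonlinear PI control of uncertain systems: an alternative to parameter adaptation. *Systems Control Lett.* 47, 259–278.

Pomet, J.-B. (1992). Remarks on sufficient information for adaptive nonlinear regulation. *Proc. IEEE CDC*.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Sokolov, V. F. (2018). Problems of adaptive optimal control of discrete-time systems under bounded disturbance and linear performance indexes. *Avtomat. i Telemekh.*, no. 6, 155–171.

Sokolov, V. F. (2023). Suboptimal robust stabilization of an unknown autoregressive object with uncertainty and offset external perturbation. *Avtomat. i Telemekh.*, no. 6, 26–48.

Strongin, R. G. and Ya. D. Sergeyev (2000). *Global Optimization with Non-Convex Constraints*. Kluwer.

Tyukin, I. and C. van Leeuwen (2004). Adaptation and nonlinear parametrization: nonlinear dynamics prospective. arXiv:math/0412444.

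Tyukin, I., D. Prokhorov and C. van Leeuwen (2005). Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization. arXiv:math/0506419.

Tyukin, I., E. Steur, H. Nijmeijer and C. van Leeuwen (2008). Non-uniform small-gain theorems for systems with unstable invariant sets. *SIAM J. Control Optim.* 47; arXiv:math/0612381.

Tyukin, I., E. Steur, H. Nijmeijer and C. van Leeuwen (2013). Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters. *Automatica* 49; arXiv:0903.2361.

## 5. Appendix

We use the fact that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

### Proof of Theorem 1

We begin with a lemma that serves both algorithms.

**Lemma 1.** *Suppose that along a solution on $[0,T)$ we have $e+\upsilon=\dot z+q$, where $z$ is locally absolutely continuous and*
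$$z(0)=0,\qquad |z|\le2\eta,\qquad |q|\le G(\Delta)+p,\qquad p\ge0,\qquad\int_0^Tp\,dt\le4\eta .$$
*Then statement 1 holds on $[0,T)$. If moreover $T=\infty$, $z\to0$ and $\hat\theta$ converges, then statements 2 and 3 hold.*

*Proof of Lemma 1.* Put $\chi=\psi-z$, so that $\dot\chi=-\varphi(\psi)+q$. Fix $t_0$, and let $\zeta=\sup_{t\ge t_0}|z(t)|$ and $W=(|\chi|-\zeta)^+$.

If $t\ge t_0$ and $W>0$, then $\psi$ has the sign of $\chi$ and $|\psi|\ge W$. Therefore $\dot W\le-kW+G(\Delta)+p$ almost everywhere on $[t_0,T)$. Since $|\psi|\le W+2\zeta$, we get
$$|\psi(\mathbf x(t))|\le e^{-k(t-t_0)}|\chi(t_0)|+\frac{G(\Delta)}k+2\zeta+\int_{t_0}^Tp\,d\tau .$$
With $t_0=0$ this is the estimate in statement 1. The standing hypotheses then show that $\mathbf x$, $u$ and $\dot{\mathbf x}$ are bounded. Letting $t\to\infty$ and then $t_0\to\infty$ gives statement 2.

The function $e_\infty(t)=f(\mathbf x(t),\theta)-f(\mathbf x(t),\hat\theta_\infty)$ is Lipschitz, say with constant $L$, and $e-e_\infty\to0$. For fixed $\tau>0$, integration of $e=\dot z+q-\upsilon$ gives
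$$\limsup_{t\to\infty}\frac1\tau\Big|\int_t^{t+\tau}e_\infty\Big|\le G(\Delta)+\Delta .$$
Hence $\limsup|e_\infty|\le G(\Delta)+\Delta+L\tau$. Letting $\tau\to0$ gives statement 3. ∎

Between changes of $D$, the right-hand side of the closed loop is continuous on the domain $s<\eta$, $\mu>0$, and is measurable and bounded in $t$. So solutions exist locally and extend to maximal ones. Take a maximal solution on $[0,T)$. By (3) and (5),
$$\dot z=e+\upsilon-q,\qquad q=(D+2\mu+w)\frac z{\max\{|z|,\mu\}} .$$
Where $w>0$ we have
$$\dot s=w+\operatorname{sgn}(z)\dot z+\mu=\operatorname{sgn}(z)(e+\upsilon)-D-\mu .$$
Almost everywhere on $\{w=0\}$ we have $\dot s=0$. Thus
$$\dot s\le(|e|+\Delta-D-\mu)^+\quad\text{a.e.} \tag{10}$$

We claim that a completed lap gives a lower bound on the disturbance:
$$T_j<T,\quad j\ge1\quad\Longrightarrow\quad\Delta\ge D_{j-1}+\mu(T_j). \tag{11}$$
Suppose instead that $\gamma=D_{j-1}+\mu(T_j)-\Delta>0$. Some value of $s$ in $[s_{j-1},s_j]$ gives $\hat\theta=\theta$, and the set $\mathbf x([0,T_j])$ is compact. By continuity there is an interval $[s',s'']\subset[s_{j-1},s_j]$, with $s'<s''$, such that $|e(t)|<\gamma$ whenever $t\le T_j$ and $s(t)\in[s',s'']$.

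Let $t''$ be the first time in $[T_{j-1},T_j]$ at which $s=s''$. Let $t'$ be the last time in $[T_{j-1},t'']$ at which $s=s'$. On $(t',t'')$ we have $s\in[s',s'']$, $D=D_{j-1}$ and $\mu\ge\mu(T_j)$. By (10), $\dot s\le0$ there, which contradicts $s'<s''$. This proves (11).

By (6), (11) and monotonicity of $G$, every level satisfies $D_j\le G(\Delta)$. Also $D_j\ge D_{j-1}+\mu(T_j)>D_{j-1}$.

Suppose there were infinitely many laps. Then $D_j$ would increase strictly to a finite limit $D^*>0$. By (4) there is $\delta<D^*$ with $G(\delta)\ge D^*$. For large $j$ we have $D_{j-1}\ge\delta$, so $D_j\ge D^*$ by (6). This is a contradiction.

Hence there is a last index $J$, and $s<s_{J+1}<\eta$ on $[0,T)$. It follows that $w<\eta$, $\int_0^Tw\,dt\le\eta$ and $|z|\le\mu+w\le2\eta$. Lemma 1 applies with $p=2\mu+w$, whose integral is at most $3\eta$.

So $\mathbf x$ and $\xi=\psi-z$ are bounded, and $s$ stays away from $\eta$. Therefore $T=\infty$. Since $\dot z$ is bounded, $w$ is Lipschitz. It is also integrable, so $w\to0$. Consequently $z\to0$ and $s\to\sigma(\infty)<\eta$, and $\hat\theta$ converges. Lemma 1 gives statements 2 and 3. ∎

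### Proof of Theorem 2

In (7) fix $x_1(0)=0$, $\alpha_i(0)=0$ and $\beta_i(0)=\rho(0)=1$. Then
$$\alpha_i(t)=\sin\big(\omega_i(\sqrt{1+2t}-1)\big),$$
so $\mathbf c(t)$ is a fixed function of time, and $\dot{\mathbf c}\to0$. By Kronecker's theorem every point of $\Omega$ is a limit point of $\mathbf c(t)$ as $t\to\infty$. Hence $\mathbf c$ stays in any given neighborhood of any point of $\Omega$ during arbitrarily long and arbitrarily late intervals.

Put $y(t)=a\|\theta-\mathbf c(t)\|^r+\upsilon(t)$. The error model becomes
$$\dot\psi=y-a\|\hat\theta-\mathbf c\|^r-k\psi .$$
The solutions depend on $(\theta,\upsilon)$ only through $y$. We may therefore construct $y$ first and choose $\theta$ afterwards. Given $y$ on an interval, call the essential supremum of $\big|y-a\|\theta-\mathbf c\|^r\big|$ the *level of $\theta$*. It is the norm of the disturbance with which $\theta$ produces $y$.

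For $Y\ge B$ and a relatively open set $U\subset\Omega$, the *probe* $(Y,U)$ is the signal equal to $Y$ when $\mathbf c(t)\in U$ and to $0$ otherwise. Since $0\le f\le B\le Y$, during a probe every $\theta$ satisfies
$$\big|y-a\|\theta-\mathbf c\|^r\big|\le\max\{B,\;Y-a\operatorname{dist}(\theta,U)^r\}\le Y. \tag{12}$$

**Lemma 2.** *Let an algorithm attain $G$ for (7), and let $y$ and a solution be given on $[0,T]$. Suppose that $\delta,Y\ge B$ and $G(\delta)<Y$. Suppose also that some $\theta$ has level at most $\delta$ on $[0,T]$ and satisfies $Y-a\operatorname{dist}(\theta,U)^r\le\delta$. If $y$ is continued by the probe $(Y,U)$, then the solution extends to $[0,\infty)$ and $\hat\theta$ converges to a point outside $U$.*

*Proof of Lemma 2.* By (12), the level of $\theta$ on $[0,\infty)$ is at most $\delta$. By Definition 1 the solution extends, $\hat\theta\to\hat\theta_\infty$, and $\limsup|\psi|\le G(\delta)/k<Y/k$.

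Suppose $\hat\theta_\infty\in U$. For every $L>0$ there are arbitrarily late intervals $[t,t+L]$ on which $\mathbf c\in U$ and $a\|\hat\theta-\mathbf c\|^r\le1/L$. On these intervals $\dot\psi\ge Y-1/L-k\psi$. At their right ends,
$$\psi\ge(1-e^{-kL})\frac{Y-1/L}k-e^{-kL}\|\psi\|_\infty .$$
Letting $L\to\infty$ gives $\limsup\psi\ge Y/k$, a contradiction. ∎

If (4) fails, there is $D>0$ such that $G(\delta)<D$ for all $\delta<D$. Take $r=2$ and $a=D/(2d)$, so that $B=D/2$. Put $\delta_0=D-a/9\ge B$, and choose recursively
$$\max\{\delta_j,G(\delta_j)\}<\delta_{j+1}<D .$$
Let $U_j=\{\theta\in\Omega:\theta_1<2/3\}$ for even $j$, and $U_j=\{\theta\in\Omega:\theta_1>1/3\}$ for odd $j$.

Suppose an algorithm attains $G$. At stage $j=0,1,\dots$ apply the probe $(\delta_{j+1},U_j)$. By (12), all parameters have level at most $\delta_j$ when this stage begins. Some $\theta\in\Omega$ is at distance $1/3$ from $U_j$, and $\delta_{j+1}-a/9<\delta_0\le\delta_j$. So Lemma 2 applies with $\delta=\delta_j$.

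We may therefore end the stage, after at least one unit of time, at an instant when $\hat\theta_1>0.6$ for even $j$, or $\hat\theta_1<0.4$ for odd $j$. Together the stages give a solution on $[0,\infty)$ along which $\hat\theta$ does not converge. Every $\theta$ produces this solution with a disturbance of norm at most $D$. This contradicts Definition 1. The last assertion of the theorem now follows from Theorem 1. ∎

### Proof of Theorem 3

Consider a maximal solution on $[0,T)$. For now we allow infinitely many tests before a finite $T$.

*The level.* Suppose that $\Delta\le D-\varepsilon/2$ during a pass, and that a test fails while $\theta\in K$. Then $|I(t'')|\ge D(t''-t')$, so
$$\frac{\operatorname{sgn}I(t'')}{t''-t'}\int_{t'}^{t''}e\,d\tau\ge D-\Delta\ge\frac\varepsilon2 .$$
Both $\theta$ and $\hat\theta$ lie in the current cell. Assumption 1 gives
$$\langle\mathbf b,\theta-\hat\theta\rangle\ge\varepsilon/2-Hh^r\ge\varepsilon/4,$$
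so $\theta$ survives the cut. A cell containing $\theta$ is therefore never left, and the pass is never completed.

Thus $D$ is raised only if $\Delta>D-\varepsilon/2$, and its new value is then below $\Delta+\varepsilon$. Hence $D\le G_\varepsilon(\Delta)$ at all times, and at most $1+2(\Delta-\Delta_0)^+/\varepsilon$ passes are begun.

*Boundedness.* Define $z$, $q$ and $p$ as follows.

- On a completed test, put $q=I(t'')/(t''-t')$ and $z=I(t)-q\,(t-t')$. Then $z$ vanishes at both ends and $|z|\le2\kappa$. If the test succeeds, then $|q|\le D$ and we put $p=0$. If it fails, put $p=|q|$, whose integral over the test is $\kappa\le\eta2^{-i}$.
- On a test that is unfinished at time $T$, put $q=p=0$ and $z=I$.
- On a transfer, put $z=0$, $q=e+\upsilon$ and $p=|e|$. The integral of $p$ is at most that of $M(\mathbf x)$, which is at most $\eta2^{-i}$.

Each value of $i$ belongs to at most one failed test and one transfer. So $\int_0^Tp\,dt\le4\eta$, and the hypotheses of Lemma 1 hold with $G=G_\varepsilon$. This gives statement 1 on $[0,T)$.

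*Termination.* Since $\mathbf x$ is bounded, all the vectors $\mathbf b$ satisfy $\|\mathbf b\|\le L$ for some $L>0$. After a cut, every point of the remaining polytope is at distance at least $\varepsilon/(4L)$ from the rejected estimate. The estimates rejected during one visit to a cell are therefore $\varepsilon/(4L)$-separated, and there are finitely many of them. Hence only finitely many tests fail.

After the last failure, $i$ and $D$ are fixed, and test number $\ell$ lasts $\eta2^{-i}/(\ell D)$. These durations have a divergent sum. Together with boundedness of $\mathbf x$, this gives $T=\infty$.

The estimate makes finitely many transfers, each at bounded speed, and is constant afterwards. Also $z\to0$, because $\kappa\to0$. Lemma 1 gives statements 2 and 3.

*Length.* Let $K_0\supset K_1\supset\dots\supset K_N$ be the nonempty polytopes used during one visit to a cell. Their support functions decrease. As in Bubeck et al. (2020),
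$$\sum_{j=0}^{N-1}\|\operatorname{st}(K_j)-\operatorname{st}(K_{j+1})\|\le d\int(S_{K_0}-S_{K_N})\,d\mathbf n\le dh .$$
A move to the next cell has length at most $2h$, and a return to the first cell has length at most $\sqrt d$. One pass therefore contributes at most
$$m^d(d+2)h+\sqrt d\le(d+3)\sqrt d\,m^{d-1}.$$
Multiplying by the number of passes gives (8). ∎

### Proof of Theorem 4

We keep the initial conditions and the terminology of the proof of Theorem 2. Put
$$R=(2\varepsilon/a)^{1/r}\le\tfrac18,\qquad l=\lfloor1/(8R)\rfloor\ge1,\qquad P=\{0,1/l,\dots,1\}^d .$$
Let $J=\lfloor(\bar\Delta-\Delta_1)/(2\varepsilon)\rfloor$ and $\delta_j=\Delta_1+2j\varepsilon$.

We construct rounds $j=0,\dots,J$ so that all parameters have level at most $\delta_j$ at the start of round $j$. This is trivially true for $j=0$. In round $j$ put $Y=\delta_{j+1}$. Since $\Delta_0\le\delta_j\le\bar\Delta$, we have $G(\delta_j)\le\delta_j+\varepsilon<Y$.

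Start the round with $A=P$. While $A$ is nonempty, apply the probe $(Y,U)$ with
$$U=\{\theta'\in\Omega:\operatorname{dist}(\theta',A)>R\}.$$
Every point of $A$ is at distance at least $R$ from $U$, and $Y-aR^r=\delta_j$. By (12), the points of $A$ keep level at most $\delta_j$. By Lemma 2, $\hat\theta$ converges to a point within distance $R$ of $A$. Stop the probe at an instant when $\hat\theta$ is within $2R$ of a point of $A$, delete that point from $A$, and repeat.

At the end of the round all parameters have level at most $Y=\delta_{j+1}$, as required. The point deleted last has level at most $\delta_j$.

During the round the estimate has come within $2R$ of each of the $(l+1)^d$ points of $P$. These points are $1/l$-separated, and $4R\le1/(2l)$. The distance traveled in the round is thus at least
$$\frac{(l+1)^d-1}{2l}\ge\frac{(l+1)^{d-1}}2\ge\frac{(8R)^{1-d}}2 .$$

After round $J$ put $y=0$, and let $\theta$ be the point deleted last. Its level on $[0,\infty)$ is at most $\delta_J\le\bar\Delta$, so it produces the constructed solution with $\|\upsilon\|_\infty\le\bar\Delta$. Summing over the $J+1$ rounds gives (9). ∎
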